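# Tight bounds on the cost of private data release relative to private learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Beimel, Brenner, Kasiviswanathan and Nissim (2014) proved matching lower bounds for properly learning and for sanitizing point functions under differential privacy. They asked whether bounds for one task always carry over to the other. Sanitization is known to imply learning. In the opposite direction, the known reductions can multiply the sample size by a power of $d$ on a domain of size $2^d$, even for classes of VC-dimension one.

We determine the worst-case overhead up to factors polylogarithmic in $d$ and $1/\delta$. Suppose that a class has a private learner of constant accuracy, proper or not, that uses $m$ samples and a hypothesis class of dual VC-dimension $v$. Then the class can be sanitized from about $m\sqrt v$ records under approximate privacy, and from about $mv$ records under pure privacy. Both products are optimal. The main tool is a private procedure that shrinks the domain to $2^{O(v)}$ points, preserves every concept on most records, and calls the learner $O(v\log^2 d)$ times.

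It follows that, for every class, an improper private learner can save many samples only by using hypotheses of large dual VC-dimension.

**Keywords** Differential privacy · PAC learning · Private data release · Dual VC-dimension

## 1 Introduction

Suppose that a hospital can privately train a classifier from a class $\mathcal C$ on its patients' records. It is now asked to publish a synthetic database in which *every* concept of $\mathcal C$ has roughly its true frequency. This second task is called *sanitization* (Blum et al. 2013). How many more records does it require?

Beimel et al. (2014) studied both tasks for point functions on $2^d$ points under pure differential privacy. One counting argument gave them an $\Omega(d)$ lower bound for proper learning and for sanitization. They also found an improper learner with constant sample size, and showed that such a saving requires hypotheses that accept exponentially many points. They left open whether the two tasks are connected for general classes.

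We show that these phenomena hold for all classes, under both pure and approximate privacy. The parameter that connects them is the dual VC-dimension of the learner's hypothesis class.

### 1.1 Our contributions

In this overview the accuracy and $\epsilon$ are constants, and factors of $\log(1/\delta)$ are omitted. The *overhead* of a reduction is the database size of the sanitizer divided by the sample size of the learner.

**Table 1** The overhead for a hypothesis class of dual VC-dimension $v$ (always $v\le d$)

| | Pure privacy | Approximate privacy |
|---|---|---|
| Iterative constructions (Gupta et al. 2012) | $d$ | $\sqrt d$ |
| Upper bound (Theorem 5.1) | $v\cdot\operatorname{polylog} d$ | $\sqrt v\cdot\operatorname{polylog} d$ |
| Lower bound (Theorem 5.4) | $v$ | $\sqrt v$ |

#### 1.1.1 From learning to sanitization

Our overhead does not depend on the VC-dimension of $\mathcal C$ or on the learner's sample size $m$. The bound therefore remains informative when these are polynomial in $d$. The learner needs only expected error $1/4$ on realizable data.

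Earlier reductions repeatedly ask the learner to distinguish the data from a public guess. Each answer yields a constant number of bits of progress, so about $d$ rounds may be needed.

We instead pair each record with its image under a public map into a much smaller domain, and ask the learner to separate the members of these pairs. If no concept separates many pairs, the records can be replaced by their images. Otherwise, the learner finds a hypothesis that separates many pairs. The map is chosen so that any one hypothesis separates only a $2^{-\Omega(d/v)}$ fraction of the *domain* from its image. A successful answer thus yields $\Omega(d/v)$ bits about the location of the data. This can happen only about $v$ times before the bit length of the domain can be halved.

#### 1.1.2 Consequences

For every class, the sample complexity of sanitization lies between the larger of two quantities and their product, up to polylogarithmic factors (Corollary 5.5). The two quantities are the sample complexity of proper learning and the square root of the dual VC-dimension.

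The reduction also constrains improper learners. Saving a factor $K$ over proper learning requires dual VC-dimension about $K^2$, or about $K$ under pure privacy. Large dual VC-dimension forces hypotheses with exponentially large weight and exponentially many switching points. This extends the structural results of Beimel et al. (2014) from points and intervals to all classes (Sect. 6).

Finally, proper learning and sanitization of a class and of its dual all have comparable sample complexities (Sect. 7).

### 1.2 Related work

Private learning was defined by Kasiviswanathan et al. (2011). Beimel et al. (2013) showed that sanitization implies proper private learning. Gupta et al. (2012) reduced data release to finding distinguishing queries, using the multiplicative weights method of Hardt and Rothblum (2010).

The closest work is that of Bousquet et al. (2020), who proved that proper private learning and sanitization are qualitatively equivalent. Their reduction, also used by Ghazi et al. (2021), has overhead polynomial in the dual Littlestone dimension. That dimension is $\Theta(d)$ already for thresholds, whose dual VC-dimension is one. Bassily et al. (2020) obtained bounds in terms of the dual VC-dimension by shrinking the domain with *public* samples. We use no public data.

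Recent work bounds or characterizes the sample complexity of improper learning under approximate privacy (Moran and Yan 2026; Stemmer and Tsfadia 2026; Dharangutte and Sanyal 2027). Our subject is the relation between learning and release.

Several of our tools are borrowed. Lemma 4.1 is a variant of the low-crossing constructions of Chazelle and Welzl (1989). Its proof combines minimax with sampling, as in Moran and Yehudayoff (2016). Packing bounds were applied to private range counting by Muthukrishnan and Nikolov (2012). Lemma 3.2 is the relabeling technique of Beimel et al. (2015). The new step is to use low-crossing maps to run multiplicative weights with exponentially large updates.

### 1.3 Questions for future exploration

Under pure privacy we remove the dependence on $d$ altogether (Corollary 6.4). Under approximate privacy we do not, so our bound says little about classes whose sample complexity is far below $\log d$. Can the overhead $\sqrt v$ be attained with no dependence on the domain? Our reduction is also computationally inefficient, and its polynomial dependence on the accuracy is not optimized.

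### 1.4 Organization

Section 2 contains definitions and tools. Section 3 builds two private procedures from a learner, and Sect. 4 reduces the domain. Section 5 proves the main theorem and its optimality. Sections 6 and 7 treat hypothesis classes and duality.

## 2 Preliminaries

**Notation** The domain $X$ satisfies $|X|\le2^d$, where $d\ge4$. Classes are nonempty subsets of $\{0,1\}^X$. For a distribution $\mathcal D$, write $f(\mathcal D)=\mathbb E_{x\sim\mathcal D}f(x)$ and
$$\operatorname{dist}(\mathcal D,\mathcal Q)=\max_{c\in\mathcal C}|c(\mathcal D)-c(\mathcal Q)|.$$
In such expressions a database stands for the uniform distribution on its entries. Accuracy parameters lie in $(0,1/2]$, and $O_\alpha(\cdot)$ hides a polynomial in $1/\alpha$.

### 2.1 Preliminaries from privacy

**Definition 2.1** (Dwork et al. 2006) An algorithm $\mathcal B$ is *$(\epsilon,\delta)$-private* if
$$\Pr[\mathcal B(D)\in E]\le e^\epsilon\Pr[\mathcal B(D')\in E]+\delta$$
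for every event $E$ and all databases $D,D'$ of the same size that differ in one entry.

Privacy is preserved if each entry is first passed through a fixed randomized map with independent coins.

**Theorem 2.2** (Dwork et al. 2010) *An adaptive composition of $N$ algorithms, each $(\epsilon_0,\delta_0)$-private, is $(N\epsilon_0,N\delta_0)$-private. For every $\delta'>0$ it is also*
$$\bigl(\epsilon_0\sqrt{2N\ln(1/\delta')}+N\epsilon_0(e^{\epsilon_0}-1),\ N\delta_0+\delta'\bigr)\text{-private}.$$

The next two lemmas are standard; for the first, see Bun et al. (2015).

**Lemma 2.3** *Let $\mathcal B$ be $(\ln\lambda,\delta)$-private on $s$ entries, and let $n\ge\max\{2,\lambda s\}$.*1. *Running $\mathcal B$ on $s$ entries drawn with replacement from a database of size $n$ is $(2\lambda s/n,\,3s\delta/n)$-private.*
2. *In particular, if $\lambda=e$ and $n\ge6s$, this is $(1,\delta)$-private.*

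*Proof* Fix two neighboring databases and an event. Let $K\sim\mathrm{Bin}(s,1/n)$ count the draws of the differing entry. The probability $p$ of the event given $K=0$ is the same for both databases. Given $K=k$, it is at most $\lambda^kp+k\lambda^{k-1}\delta$, by $k$ applications of privacy. Its unconditional probability therefore lies between $(1-1/n)^sp$ and
$$\Bigl(1+\frac{\lambda-1}n\Bigr)^sp+\frac sn\Bigl(1+\frac{\lambda-1}n\Bigr)^{s-1}\delta .$$
The ratio of the coefficients of $p$ is $(1+\lambda/(n-1))^s\le e^{2\lambda s/n}$. The last term is at most $3s\delta/n$. □

**Lemma 2.4** *Let $\mathcal B$ be $(\ln\lambda,\delta)$-private, let $z,z_1,\dots,z_s$ be i.i.d., and let $h=\mathcal B(z_1,\dots,z_s)$. For every $[0,1]$-valued function $\phi$ and every $i$,*
$$\mathbb E\,\phi(h,z_i)\le\lambda\,\mathbb E\,\phi(h,z)+\delta.$$

*Proof* Replace $z_i$ by $z$ in the input, apply privacy to the level sets of $\phi(\cdot,z_i)$, and exchange the names of $z_i$ and $z$. □

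### 2.2 Preliminaries from learning theory

The *dual class* $\mathcal H^*$ consists of the functions $h\mapsto h(x)$ on $\mathcal H$, for $x\in X$. The *dual VC-dimension* is $\mathrm{VC}^*(\mathcal H)=\mathrm{VC}(\mathcal H^*)$. We exclude trivial classes by assuming that both dimensions are at least one. We use three classical facts.

- **Sauer's lemma.** A class of VC-dimension at most $u$ induces at most $(ek/u)^u$ patterns on $k\ge u$ points.
- **Duality** (Assouad 1983). $\mathrm{VC}(\mathcal H)<2^{\mathrm{VC}^*(\mathcal H)+1}$.
- **Packing** (Haussler 1995). Suppose that the members of a class of VC-dimension at most $v$ pairwise disagree with probability at least $\eta$ under some distribution. Then the class has at most $e(v+1)(2e/\eta)^v$ members.

### 2.3 Private learning and sanitization

**Definition 2.5** A *$\delta$-private learner for $\mathcal C$ using $\mathcal H$* is a $(1,\delta)$-private algorithm on labeled examples that always outputs a member of $\mathcal H$. For every target $c\in\mathcal C$ and distribution $\mathcal D$, when it is given i.i.d. examples from $\mathcal D$ labeled by $c$, its output has expected error at most $1/4$.

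Privacy is required on all inputs, including inconsistent ones. Every $(1/8,1/8)$-PAC learner meets the accuracy requirement.

**Definition 2.6** An algorithm on $X^n$ is an *$\alpha$-sanitizer for $\mathcal C$* if, for every $D\in X^n$, it outputs a database $\widehat D$ over $X$ with $\mathbb E\operatorname{dist}(D,\widehat D)\le\alpha$.

By Markov's inequality, an $\alpha\beta$-sanitizer is $(\alpha,\beta)$-useful in the usual sense.

Let $\mathrm{Prop}_\delta(\mathcal C)$ be the least sample size of a $\delta$-private learner for $\mathcal C$ using $\mathcal C$. Let $\mathrm{San}_\delta(\mathcal C)$ be the least database size of a $(1,\delta)$-private $\frac1{20}$-sanitizer.

### 2.4 Concentration bounds

Suppose that a family of Boolean functions induces at most $N$ patterns on any $k$ points. For a sample $S$ of $k$ i.i.d. points from $\mathcal D$, symmetrization gives
$$\mathbb E\max_f|f(S)-f(\mathcal D)|\le2\sqrt{2\ln(2N)/k}.\tag{1}$$
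Next, suppose that each of $W_1,\dots,W_N$ satisfies $\mathbb Ee^{tW_i}\le e^{t^2s/2}$ for all real $t$. Then
$$\mathbb E\max_i|W_i|\le\sqrt{2s\ln(2N)}.\tag{2}$$

## 3 From a private learner to private procedures on pairs

In Sects. 3 and 4, fix a $\delta$-private learner $\mathcal A$ for $\mathcal C$ using $\mathcal H$. Let $m$ be its sample size and let $v=\mathrm{VC}^*(\mathcal H)$.

We may assume that $\mathcal A$ first sorts its input and then permutes it at random. Once its coins are fixed, its output depends only on the input multiset.

On a shattered set of size $u$ with a uniformly random labeling, the expected error of $\mathcal A$ is at least $(1-m/u)/2$. Hence
$$\mathrm{VC}(\mathcal C)\le2m.\tag{3}$$

For a distribution $\mathcal P$ on $X^2$, define
$$\operatorname{split}_{\mathcal P}(f)=\Pr_{(x,y)\sim\mathcal P}[f(x)\ne f(y)],\qquad
\operatorname{adv}_{\mathcal P}(f)=\mathop{\mathbb E}_{(x,y)\sim\mathcal P}[f(x)-f(y)].$$
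We use $\mathcal A$ to maximize each quantity approximately. For the first, it is essential that the output belongs to $\mathcal H$.

### 3.1 Filtering and relabeling

Algorithm $\mathcal A^\star$ receives $r$ entries, each a labeled example or the symbol $\star$. It deletes the $\star$ entries, appends $m$ copies of a fixed example, and runs $\mathcal A$ on the first $m$ examples.

**Lemma 3.1** *Algorithm $\mathcal A^\star$ is $(1,\delta)$-private. Suppose that its entries are i.i.d., and that each is an example from a fixed realizable distribution with probability $\mu\ge16m/r$ and is $\star$ otherwise. Then its expected error on that distribution is at most $1/3$.*

*Proof* Changing one entry replaces at most one element of the multiset given to $\mathcal A$. By the Chernoff bound, fewer than $m$ examples appear with probability at most $1/12$. Conditioned on at least $m$ appearing, the first $m$ are i.i.d. from the realizable distribution. The expected error is thus at most $1/4+1/12$. □

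Our pairs are unlabeled, so we must choose their labels. Let $G$ consist of one or two functions $g:\{0,1\}^2\to[0,1]$. For each $g\in G$, let $\mathcal B_g$ be a $(1,\delta)$-private algorithm whose entries are pairs of labeled points.

**Algorithm Relabel** The input is $S=((x_i,y_i))_{i=1}^s$, where $s\ge m$.

1. Let $\Pi$ be the set of patterns $\pi=((c(x_i),c(y_i)))_{i=1}^s$ with $c\in\mathcal C$.
2. Choose $(g,\pi)\in G\times\Pi$ with probability proportional to $\exp(\sum_ig(\pi_i))$.
3. Label $S$ by $\pi$ and return the output of $\mathcal B_g$.

From now on, let $\lambda=16e^3$ and $\xi(s)=(\ln2+2m\ln(es/m))/s$.

**Lemma 3.2** *Algorithm Relabel is $(\ln\lambda,\delta)$-private. If $S\sim\mathcal P^s$, the chosen pair $(g,\pi)$ satisfies*
$$\mathbb E\,\frac1s\sum_ig(\pi_i)\ \ge\ \max_{g'\in G,\,c\in\mathcal C}\mathbb E_{\mathcal P}\,g'(c(x),c(y))-\xi(s).$$

*Proof* Let $S$ and $S'$ differ in their first entry. Let $\omega$ consist of $g$ and the pattern on the other entries, and put $u(\omega)=\exp(\sum_{i\ge2}g(\pi_i))$. For either database, $\omega$ has between one and four extensions. Their total weight lies between $u(\omega)$ and $4e\,u(\omega)$. The probabilities of $\omega$ under $S$ and $S'$ therefore differ by a factor of at most $16e^2$. Given $\omega$, any two resulting labeled databases differ in at most one entry. Privacy of $\mathcal B_g$ contributes a further factor $e$ and the additive term $\delta$.

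For utility, the expected score in Step 2 equals the logarithm of the normalizing constant minus the entropy of the choice. It is thus at least the maximum score minus $\ln(2|\Pi|)$. By (3) and Sauer's lemma, $\ln(2|\Pi|)\le s\,\xi(s)$. Now take expectations over $S$. □

### 3.2 Splitting pairs

**Lemma 3.3** *Let $\gamma\ge\delta$. There is a $(\ln\lambda,\delta)$-private algorithm* Split *that takes $O((m/\gamma)\log(1/\gamma))$ samples from any $\mathcal P$ and outputs $h\in\mathcal H$ with*
$$\max_{c\in\mathcal C}\operatorname{split}_{\mathcal P}(c)\le1000\,\mathbb E\operatorname{split}_{\mathcal P}(h)+5\gamma.$$

*Proof* Set $r=\lceil16m/\gamma\rceil$, and choose $s\ge6r$ with $\xi(s)\le\gamma$. Run Relabel with the single function $g(a,b)=\mathbf 1[a\ne b]$ and the following $\mathcal B_g$. Draw $r$ labeled pairs with replacement. Replace a pair by $\star$ if its labels agree, and by a uniformly chosen one of its two labeled points otherwise. Then run $\mathcal A^\star$. Privacy follows from Lemmas 3.1, 2.3 and 3.2.

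Fix $S$ and $\pi$, and let $\mu$ be the fraction of pairs with unequal labels. If $\mu\ge\gamma$, the expected error of $h$ on the endpoints of these pairs is at most $1/3$. In expectation, $h$ is then correct on both endpoints of at least a third of these pairs. In all cases, therefore, the conditional expectation of $\operatorname{split}_S(h)$ is at least $(\mu-\gamma)/3$.

Lemma 3.2 gives $\mathbb E\mu\ge\max_c\operatorname{split}_{\mathcal P}(c)-\gamma$. Lemma 2.4 gives $\mathbb E\operatorname{split}_S(h)\le\lambda\,\mathbb E\operatorname{split}_{\mathcal P}(h)+\delta$. The claim follows since $3\lambda<1000$. □

### 3.3 Distinguishing the two coordinates

**Lemma 3.4** *There is a $(\ln\lambda,\delta)$-private algorithm* Distinguish *that takes $O((m/\gamma^4)\log(1/\gamma))$ samples from any $\mathcal P$ and outputs $f:X\to\{0,1\}$ with*
$$\max_{c\in\mathcal C}|\operatorname{adv}_{\mathcal P}(c)|\le\mathbb E\operatorname{adv}_{\mathcal P}(f)+4\gamma.$$

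*Proof* Run Relabel with the functions $g_\sigma(a,b)=(1+\sigma(a-b))/2$, for $\sigma=\pm1$. The inner algorithm boosts $\mathcal A$ using the logistic filter of Bradley and Schapire (2007). Within the boosting procedure, we write labels and hypotheses as $\pm1$. Set
$$\theta=\gamma/5,\qquad J=\lceil120/\gamma^2\rceil,\qquad r=\lceil192m/\gamma\rceil,\qquad F_0=0.$$
For $j=0,\dots,J-1$, do the following.

1. Draw $r$ labeled pairs with replacement, and choose a random endpoint $(z,b)$ of each.
2. Keep it with probability $M_j(z,b)=1/(1+e^{bF_j(z)})$, and otherwise replace it by $\star$.
3. Run $\mathcal A^\star$ to obtain $h_j$, and set $F_{j+1}=F_j+\theta h_j$.

Choose $\tau$ uniformly from $\{0,\dots,J-1\}$ and let $f_0=\mathbf 1[F_\tau>0]$. Output $f=f_0$ if $\sigma=1$, and $f=1-f_0$ otherwise.

*Privacy.* If $s\ge6Jr$, each round is $(1/J,\delta/J)$-private by Lemmas 3.1 and 2.3. The inner algorithm is therefore $(1,\delta)$-private, and Lemma 3.2 applies.

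*Empirical error.* Fix $S$ and $\pi$. Let $\mu_j$ and $\Phi_j$ be the averages of $M_j$ and of $\ln(1+e^{-bF_j(z)})$ over the $2s$ labeled points. The function $\ln(1+e^{-t})$ has second derivative at most $1/4$, so
$$\Phi_{j+1}\le\Phi_j-\theta\operatorname{avg}\bigl[M_j(z,b)\,b\,h_j(z)\bigr]+\theta^2/8.$$
If $\mu_j\ge\gamma/12$, the displayed average has conditional expectation at least $\mu_j/3$ by Lemma 3.1. Otherwise it is at least $-\mu_j\ge\mu_j/3-\gamma/9$.

Sum over $j$, using $\Phi_0=\ln2$ and $\Phi_J\ge0$. Every point mislabeled by $f_0$ has $M_\tau\ge1/2$. The expected fraction of mislabeled points is therefore at most
$$2\,\mathbb E\mu_\tau\le\frac{6\ln2}{\theta J}+\frac{2\gamma}3+\frac{3\theta}4\le\gamma.$$
These mistakes change the empirical advantage by at most $2\gamma$ in expectation. If $2\xi(s)\le\gamma$, Lemma 3.2 gives
$$\mathbb E[\sigma\operatorname{adv}_S(f_0)]\ge\max_c|\operatorname{adv}_{\mathcal P}(c)|-3\gamma.$$

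*Generalization.* We use a sample compression argument. Fix $\tau$ and the coins of the $J$ runs of $\mathcal A$; these are independent of $S$. Then $f_0$ is determined by $J$ multisets of size $m$. Each element is either the padding example or is specified by an index in $S$, an endpoint and a label. The number of such descriptions is at most
$$N=\binom{4s+m}{m}^J\le(5es/m)^{mJ}.$$
A fixed description defines a function that depends on at most $mJ$ entries of $S$. Given those entries, the other entries contribute independent terms in $[-1,1]$ to its empirical advantage. By Hoeffding's lemma and (2),
$$\mathbb E|\operatorname{adv}_S(f_0)-\operatorname{adv}_{\mathcal P}(f_0)|\le\frac{2mJ}s+\sqrt{\frac{2\ln(2N)}s}.$$
Some $s=O((m/\gamma^4)\log(1/\gamma))$ makes this at most $\gamma$ and meets the earlier conditions on $s$. Since $\operatorname{adv}_{\mathcal P}(f)=\sigma\operatorname{adv}_{\mathcal P}(f_0)$, the lemma follows. □

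We refer to one execution of Split or Distinguish, on fresh samples, as a *call*.

## 4 Private reduction of the domain

### 4.1 Maps that every hypothesis nearly preserves

We first construct the public maps. They depend on a weighting of the domain and do not use the data.

**Lemma 4.1** *There is an absolute constant $\kappa\ge1$ with the following property. For every distribution $w$ on $X$ and every $\eta\in(0,1/2]$, there are a set $Y\subseteq X$ with $\ln|Y|\le\kappa v\ln(1/\eta)$ and a randomized map $P:X\to Y$ such that*
$$\Pr_{x\sim w,\,P}[h(x)\ne h(P(x))]\le\eta\qquad\text{for every }h\in\mathcal H.$$

*Proof* Let $K=e(v+1)(4e/\eta)^v$. Consider a zero-sum game in which one player chooses $\varphi:X\to X$ with at most $K$ values and the other chooses $h\in\mathcal H$. The first player pays
$$p(\varphi,h)=w\{x:h(x)\ne h(\varphi(x))\}.$$

Given a mixed strategy $\mu$ on $\mathcal H$, define the distance between $x$ and $y$ as $\Pr_{h\sim\mu}[h(x)\ne h(y)]$. By the packing bound for $\mathcal H^*$, a maximal $\eta/2$-separated set has at most $K$ points. Mapping every point to a nearest member of this set has expected cost at most $\eta/2$. By the minimax theorem, some distribution $\nu$ on maps satisfies $\mathbb E_{\varphi\sim\nu}p(\varphi,h)\le\eta/2$ for all $h$.

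Draw $\varphi_1,\dots,\varphi_M\sim\nu$ and $x_1,\dots,x_M\sim w$ independently. With $u=2^{v+1}$, the functions $\mathbf 1[h(x)\ne h(y)]$ induce at most $(2eM/u)^u$ patterns on $M\ge u$ pairs. Apply (1) to the pairs $(x_i,\varphi_i(x_i))$, and average over the $x_i$ using Jensen's inequality. For some $M=O((u/\eta^2)\log(1/\eta))$, we get
$$\mathbb E\max_h\Bigl|\frac1M\sum_ip(\varphi_i,h)-\mathbb E_\nu\,p(\varphi,h)\Bigr|\le\eta/2.$$
Fix maps for which this maximum is at most $\eta/2$, and let $P$ apply a uniformly chosen one of them. Its range has at most $MK=\eta^{-O(v)}$ points. □

### 4.2 One phase

A phase receives a public set $Y$ and samples from a distribution $\mathcal D$ on $Y$. Its parameters are $\rho\ge1$, $\theta\in(0,1/2]$, an accuracy $\gamma\ge\delta$, and an integer $T$.

**Algorithm Phase**

1. Let $w_1$ be uniform on $Y$.
2. For $t=1,\dots,T$:
   - (a) Obtain $(Y_t,P_t)$ from Lemma 4.1, with $w=w_t$ and $\eta=\theta e^{-\rho}$.
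   - (b) Let $\mathcal P_t$ be the distribution of $(x,P_t(x))$ for $x\sim\mathcal D$. Run Split with accuracy $\gamma$ on $\mathcal P_t$ to obtain $h_t$.
   - (c) Put $k_t(x)=\Pr[h_t(x)\ne h_t(P_t(x))]$. Let $w_{t+1}(x)$ be proportional to $w_t(x)(1+e^\rho k_t(x))$.
3. Return $(Y_\tau,P_\tau)$ for a uniform $\tau\in\{1,\dots,T\}$.

**Claim 4.2** *The output satisfies $\ln|Y_\tau|\le\kappa v(\rho+\ln(1/\theta))$ and*
$$\mathbb E\max_{c\in\mathcal C}\operatorname{split}_{\mathcal P_\tau}(c)\le1000\Bigl(\frac{\ln|Y|}{\rho T}+\frac\theta\rho\Bigr)+5\gamma.$$

*Proof* The size bound comes from Lemma 4.1. That lemma covers every member of $\mathcal H$, including $h_t$. The normalizing constant in Step 2(c) is therefore at most $1+e^\rho\eta=1+\theta$.

By concavity, $\ln(1+e^\rho k)\ge\rho k$ for $k\in[0,1]$. Thus the relative entropy satisfies
$$\mathrm{KL}(\mathcal D\|w_{t+1})\le\mathrm{KL}(\mathcal D\|w_t)-\rho\operatorname{split}_{\mathcal P_t}(h_t)+\theta.$$
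It is nonnegative and starts at most $\ln|Y|$. Hence, in every execution,
$$\frac1T\sum_t\operatorname{split}_{\mathcal P_t}(h_t)\le\frac{\ln|Y|}{\rho T}+\frac\theta\rho.$$
Apply Lemma 3.3 to each round, conditioned on the preceding rounds, and average over $t$. □

### 4.3 Iterating the phases

**Theorem 4.3** *Let $R=\lceil\log_2d\rceil+1$, and assume $\delta\le\alpha/(3005R)$. There is an algorithm that accesses an arbitrary distribution $\mathcal D$ on $X$ through $O_\alpha(v\log^2d)$ calls, each on $O_\alpha(m\log d\log\log d)$ samples. It outputs a set $Y$ with $\ln|Y|=O(v\log(1/\alpha))$ and a randomized map $P:X\to Y$ such that*
$$\mathbb E\max_{c\in\mathcal C}\ \Pr_{x\sim\mathcal D}[c(x)\ne c(P(x))]\le\alpha.$$
*The expectation is over the algorithm. The inner probability includes the coins of the map $P$.*

*Proof* Set
$$\theta=\alpha/3005,\qquad\gamma=\theta/R,\qquad\Lambda=\kappa v(2+\ln(1/\theta)),\qquad T=\lceil\Lambda R/\theta\rceil.$$
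Run $R$ phases, with $\rho=2^{R-1},2^{R-2},\dots,1$. The first receives $X$ and $\mathcal D$. Each later phase receives the preceding output set, together with the image of $\mathcal D$ under the maps returned so far. Output the last set and the composition $P$ of all the maps.

In every phase, the input set satisfies $\ln|Y|\le\Lambda\rho$. For the first phase this holds because $\rho\ge d$. For the others, Claim 4.2 gives $\ln|Y|\le\kappa v(2\rho+\ln(1/\theta))\le\Lambda\rho$.

If $P$ changes a point's label under $c$, then one of its constituent maps does so. The expectation in the theorem is therefore at most
$$\sum_\rho\Bigl(1000\Bigl(\frac\theta R+\frac\theta\rho\Bigr)+\frac{5\theta}R\Bigr)\le3005\,\theta=\alpha.$$
The last phase has $\rho=1$, which gives the bound on $|Y|$. There are $RT$ calls, and their sample size is given by Lemma 3.3. □

## 5 Private learning vs. sanitization

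### 5.1 From learning to sanitization

**Theorem 5.1** *Let $|X|\le2^d$, $v=\mathrm{VC}^*(\mathcal H)$, $0<\epsilon\le1$ and $0\le\delta\le1/2$.*

1. *If $\mathcal C$ has a $\delta$-private learner using $\mathcal H$ with $m$ samples, then it has an $(\epsilon,\delta)$-private $\alpha$-sanitizer with database size*
$$O_\alpha\Bigl(\frac{m\,v}\epsilon\,\log^3d\,\log\log d\Bigr).$$
2. *If $\delta>0$ and the learner is $(\delta/d)$-private, then it suffices to take database size*
$$O_\alpha\Bigl(\frac{m\sqrt{v\log(1/\delta)}}\epsilon\,\log^2d\,\log\log d\Bigr).$$

*Proof* First suppose that $\delta>\alpha/(9015R)$. Output $k=O_\alpha(m)$ entries sampled with replacement. This is accurate by (1) and (3), and it is $(0,k/n)$-private on databases of size $n$. Thus $n=O_\alpha(m\log d)$ suffices.

Otherwise, let $\mathcal D$ be uniform on the entries of the database. Apply Theorem 4.3 with accuracy $\alpha/3$, and let $\mathcal D'$ be the image of $\mathcal D$ under $P$. Then $\mathbb E\operatorname{dist}(\mathcal D,\mathcal D')\le\alpha/3$. Also, $\mathcal D'$ is supported on a public set $Y$ with $\ln|Y|\le\ell$, for a fixed $\ell=O(v\log(1/\alpha))$.

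We finish with ordinary multiplicative weights on $Y$. Put $\gamma=\alpha/18$ and $T'=\lceil\ell/\gamma^2\rceil$, and let $\mathcal Q_1$ be uniform on $Y$. In round $t\le T'$, run Distinguish with accuracy $\gamma$ on $\mathcal D'\times\mathcal Q_t$ to obtain $f_t$. Let $\mathcal Q_{t+1}$ be proportional to $\mathcal Q_te^{\gamma f_t}$. By Hoeffding's lemma,
$$\mathrm{KL}(\mathcal D'\|\mathcal Q_{t+1})\le\mathrm{KL}(\mathcal D'\|\mathcal Q_t)-\gamma\bigl(f_t(\mathcal D')-f_t(\mathcal Q_t)\bigr)+\gamma^2/8.$$
Summing and applying Lemma 3.4, we get, for a uniform round $\tau$,
$$\mathbb E\operatorname{dist}(\mathcal D',\mathcal Q_\tau)\le\frac\ell{\gamma T'}+\frac\gamma8+4\gamma\le\frac\alpha3.$$
Output a database within total variation distance $\alpha/3$ of $\mathcal Q_\tau$. Its expected distance from $\mathcal D$ is at most $\alpha$.

It remains to prove privacy. The database is accessed only through $N=O_\alpha(v\log^2d)$ calls. Each call draws at most $s=O_\alpha(m\log d\log\log d)$ entries with replacement. It transforms them independently, by a map fixed by the earlier calls, and runs a $(\ln\lambda,\delta_0)$-private algorithm. Here $\delta_0$ is the learner's parameter. By Lemma 2.3, each call is $(2\lambda s/n,\,3s\delta_0/n)$-private.

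For Part 1, take $n\ge2\lambda Ns/\epsilon$ and use the first bound of Theorem 2.2.

For Part 2, we have $\delta_0=\delta/d$. Take
$$n\ge\max\Bigl\{\frac{2\lambda s\sqrt{8N\ln(2/\delta)}}\epsilon,\ \frac{6Ns}d\Bigr\}$$
and use the second bound with $\delta'=\delta/2$. Since $v\le d$, we have $N/d=O_\alpha(\sqrt N)$, which gives the stated size. □

### 5.2 From sanitization to learning

The reverse implication is due to Beimel et al. (2013). We prove it with our parameters, starting with a lemma that is also needed for the lower bounds.

**Lemma 5.2** *Let $\delta\le1/4$ and $n=\mathrm{San}_\delta(\mathcal C)$. There is a $(1,\delta)$-private algorithm that takes $O(n)$ samples from any $\mathcal D$ and outputs a distribution $\mathcal Q$ with $\mathbb E\operatorname{dist}(\mathcal D,\mathcal Q)\le1/18$.*

*Proof* We first show that $\mathrm{VC}(\mathcal C)\le10n$. Sanitize a database $D$ of $n$ uniform samples from a shattered set $U$. Let $\mathcal Q$ be a distribution on $U$ nearest in $\operatorname{dist}$ to the output $\widehat D$. Its total variation distance from $D$ is at most $2\operatorname{dist}(D,\widehat D)$.

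The set $\{x:\mathcal Q(x)\ge1/(2n)\}$ has at most $2n$ points. An entry $x$ of $D$ outside this set has $\mathcal Q(x)<D(x)/2$. The set therefore misses at most a $4\operatorname{dist}(D,\widehat D)$ fraction of $D$. Lemma 2.4 gives $4/5\le2en/|U|+1/4$, so $|U|\le10n$.

Now sanitize $k$ disjoint samples of size $n$, and average the resulting distributions. The expected distance from the pooled sample is at most $1/20$. By (1), for a large constant $k$ the pooled sample has expected distance at most $1/180$ from $\mathcal D$. □

**Proposition 5.3** *For $\delta\le1/4$ and every subclass $\mathcal C'\subseteq\mathcal C$, we have $\mathrm{Prop}_\delta(\mathcal C')=O(\mathrm{San}_\delta(\mathcal C))$.*

*Proof* Fix $x_0\in X$. For $b\in\{0,1\}$, let $\mathcal D_b$ be obtained by keeping an example's point if its label is $b$, and substituting $x_0$ otherwise. Let $p$ be the probability of label $1$. The error of $c$ equals
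$$c(\mathcal D_0)-c(\mathcal D_1)+p-(2p-1)c(x_0).$$
On three disjoint samples, estimate $\mathcal D_0$ and $\mathcal D_1$ by Lemma 5.2, and estimate $p$ to expected error $1/72$ by the Laplace mechanism. The resulting error estimates have expected maximum deviation at most $1/8$. A minimizer in $\mathcal C'$ has expected error at most $1/4$. □

### 5.3 Optimality of the overhead

Define the class $\mathtt{GRID}_{k,t}$ on $\{1,\dots,k\}\times\{0,1\}^t$ to consist of the concepts
$$c_{I,j}(i,u)=\mathbf 1[i\in I]\cdot u_j,\qquad I\subseteq\{1,\dots,k\},\quad 1\le j\le t.$$
Its lower bounds follow by known methods: packing, and fingerprinting (Bun et al. 2014; Dwork et al. 2015).

**Theorem 5.4** *Let $t\ge2$ and $\log_2t\le k\le2^t$. The class $\mathcal C=\mathtt{GRID}_{k,t}$ has at most $2^{2t}$ domain points, $\mathrm{VC}^*(\mathcal C)\le2t$, and $\mathrm{Prop}_0(\mathcal C)=O(k)$. Moreover,*
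$$\mathrm{San}_0(\mathcal C)=\Omega(kt),\qquad\mathrm{San}_\delta(\mathcal C)=\Omega(k\sqrt t)\quad\text{for }\delta\le\min\{1/4,1/\sqrt t\}.$$
*These two lower bounds hold for all $k,t\ge1$.*

*Proof* The dual VC-dimension is at most the logarithm of the domain size. The learner is the generic one of Kasiviswanathan et al. (2011), which uses $O(\log|\mathcal C|)$ samples. For the lower bounds, let $n$ be the sample size of the algorithm in Lemma 5.2.

*Pure privacy.* By greedy selection and Hoeffding's bound, there are at least $e^{kt/162}$ binary $k\times t$ matrices with pairwise Hamming distance at least $4kt/9$. Associate with each matrix $U$ the uniform distribution on the points $(i,U_i)$. Two matrices differ in at least $4k/9$ positions of some column, and at least half of these differences have the same direction. Their distributions are therefore at distance at least $2/9$.

On samples from each such distribution, the output is at distance less than $1/9$ from it with probability at least $1/2$. These events are disjoint, and each has probability at least $e^{-n}/2$ on a fixed input. Hence $n=\Omega(kt)$.

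*Approximate privacy.* Draw independent uniform values $q_{ij}\in[0,1]$. A sample $(i,u)$ has uniform $i$ and independent bits $u_j$ with means $q_{ij}$. From the output $\mathcal Q$, define
$$\widehat q_{ij}=\min\{1,\ k\,c_{\{i\},j}(\mathcal Q)\},\qquad Z(i,u)=\sum_j\widehat q_{ij}(u_j-q_{ij}).$$
Treating overestimates and underestimates separately in each column gives $\sum_{i,j}\mathbb E|\widehat q_{ij}-q_{ij}|\le kt/9$.

Fix $i,j$ and let $G(z)=\mathbb E[\widehat q_{ij}\mid q_{ij}=z]$, which is a polynomial in $z$. Differentiating the likelihood of the sample and integrating by parts gives
$$\mathbb E\Bigl[\widehat q_{ij}\sum(u_j-q_{ij})\Bigr]=\int_0^1z(1-z)G'(z)\,dz=\mathbb E[(2q_{ij}-1)\widehat q_{ij}]\ge\frac16-\mathbb E|\widehat q_{ij}-q_{ij}|.$$
The sum on the left ranges over the samples with first coordinate $i$. Summing over $i,j$ shows that the values of $Z$ on the $n$ samples have expected total at least $kt/18$.

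On a fresh sample, $Z$ has conditional mean zero and variance at most $t/4$. Apply Lemma 2.4, conditioned on $q$, to $\max\{Z,0\}/t$. Each input sample then has $\mathbb EZ\le e\sqrt t/2+t\delta\le3\sqrt t$. Thus $n\ge k\sqrt t/54$. □

Both products in Theorem 5.1 are therefore optimal up to the logarithmic factors, even for proper learners. We also obtain bounds for each individual class.

**Corollary 5.5** *For every class $\mathcal C$, with $v=\mathrm{VC}^*(\mathcal C)$ and $0<\delta\le1/d$,*
$$\Omega\bigl(\mathrm{Prop}_\delta(\mathcal C)+\sqrt v\bigr)\le\mathrm{San}_\delta(\mathcal C)\le O\Bigl(\mathrm{Prop}_{\delta/d}(\mathcal C)\sqrt{v\log(1/\delta)}\,\log^2d\,\log\log d\Bigr).$$

*Proof* The upper bound is Theorem 5.1. Some $v$ concepts realize all $2^v$ patterns on $X$, so a sanitizer for $\mathcal C$ yields one for $\mathtt{GRID}_{1,v}$. The lower bound now follows from Theorem 5.4 and Proposition 5.3. □

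## 6 Restrictions on the hypothesis class of private learners

Theorem 5.1 accepts an improper learner, and Proposition 5.3 returns a proper one. Composing them gives the following.

**Corollary 6.1** *Let $\delta\le1/4$. Suppose that $\mathcal C$ has a $\delta$-private learner using $\mathcal H$ with $m$ samples, and put $K=\mathrm{Prop}_\delta(\mathcal C)/m$. Then*
$$\mathrm{VC}^*(\mathcal H)=\Omega\Bigl(\frac K{\log^3d\,\log\log d}\Bigr).$$
*If $\delta>0$ and the learner is $(\delta/d)$-private, then*
$$\mathrm{VC}^*(\mathcal H)=\Omega\Bigl(\frac{K^2}{\log(1/\delta)\,\log^4d\,(\log\log d)^2}\Bigr).$$

*Remark 6.2* If $\mathrm{VC}^*(\mathcal H)=v$, then some $v$ hypotheses realize $2^v$ patterns. Each of them accepts at least $2^{v-1}$ points. In any ordering of $X$, one of them changes value at least $(2^v-1)/v$ times. Thus every large saving over proper learning forces heavy hypotheses with many switching points, whatever the concept class.

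For pure privacy, a packing argument also bounds the effective size of the domain. Call two points *equivalent* if no concept of $\mathcal C$ separates them.

**Lemma 6.3** *If $\mathcal C$ has a $0$-private learner using $\mathcal H$ with $m$ samples, and $v=\mathrm{VC}^*(\mathcal H)$, then there are at most $2^{O(mv)}$ equivalence classes of points.*

*Proof* Let $\mu$ be the learner's output distribution on a fixed input. Suppose that $c(x)\ne c(y)$, and train on the uniform distribution over $\{x,y\}$ labeled by $c$. A hypothesis with $h(x)=h(y)$ has error $1/2$, so the learner separates $x$ and $y$ with probability at least $1/2$. Privacy gives $\Pr_{h\sim\mu}[h(x)\ne h(y)]\ge e^{-m}/2$. Apply the packing bound to $\mathcal H^*$. □

**Corollary 6.4** *Under the assumptions of Lemma 6.3, $\mathrm{San}_0(\mathcal C)=O(mv\log^4(2mv))$, independently of $|X|$.*

*Proof* Replace each entry by a fixed representative of its equivalence class. Then apply Part 1 of Theorem 5.1 with $d=O(mv)$. □

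## 7 A class vs. its dual

We conclude by showing that the tasks above are nearly symmetric between points and concepts.

**Lemma 7.1** $\mathrm{Prop}_\delta(\mathcal C^*)=O(\mathrm{VC}^*(\mathcal C)\cdot\mathrm{San}_\delta(\mathcal C))$.

*Proof* An example for $\mathcal C^*$ has the form $(c,c(x^*))$, where $x^*$ is the target point. Divide the sample into $n=\mathrm{San}_\delta(\mathcal C)$ groups of size $O(\mathrm{VC}^*(\mathcal C))$. For each group choose a consistent point $x_i$, or a fixed point if there is none. By (1), each $x_i$ has expected error at most $1/8$.

Sanitize $D=(x_1,\dots,x_n)$ and output a uniformly chosen entry $y$ of $\widehat D$. One example affects only one $x_i$, so this is $(1,\delta)$-private. For every $c\in\mathcal C$,
$$\Pr_y[c(y)\ne c(x^*)]\le\frac1n\sum_i\mathbf 1[c(x_i)\ne c(x^*)]+\operatorname{dist}(D,\widehat D).$$
Averaging over $c$ bounds the expected error by $1/8+1/20<1/4$. □

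**Theorem 7.2** *For every class $\mathcal C$ and every $0\le\delta\le1/4$, the ratio of any two of*
$$\mathrm{Prop}_\delta(\mathcal C),\qquad\mathrm{San}_\delta(\mathcal C),\qquad\mathrm{Prop}_\delta(\mathcal C^*),\qquad\mathrm{San}_\delta(\mathcal C^*)$$
*is bounded by a fixed polynomial in $\mathrm{VC}(\mathcal C)$, $\mathrm{VC}^*(\mathcal C)$ and $\log d$.*

*Proof* Part 1 of Theorem 5.1 bounds the second quantity in terms of the first. Lemma 7.1 bounds the third in terms of the second. The domain of $\mathcal C^*$ is $\mathcal C$, and $\log|\mathcal C|=O(d\cdot\mathrm{VC}(\mathcal C))$ by Sauer's lemma. Applying the same two results to $\mathcal C^*$ bounds the fourth quantity in terms of the third, and the first in terms of the fourth. □
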